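# Deterministic Control under Scarce Hidden Faults: Approximating the Optimal Reliability Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** How reliable can a finite-state system be made when its faults are rare and its controller cannot see them? We consider deterministic controllers with partial observation and arbitrary memory. They face a fully informed environment that may cause a failure with conditional probability at most $\varepsilon$ in each step. We prove that every such system has a sharp lifetime exponent $\kappa\in[0,\infty]$: as $\varepsilon\to0$, the least error probability over a mission of $\varepsilon^{-\lambda}$ steps tends to $0$ for $\lambda<\kappa$ and to $1$ for $\lambda>\kappa$. When $\kappa$ is finite, it can be computed to any precision. More generally, one can decide, up to any positive tolerance in both exponents, whether error probability $O(\varepsilon^\rho)$ is achievable over such missions, and synthesize the controllers. No restriction is placed on the transition structure or the observations. The question becomes undecidable if the tolerance is removed, if the failure probabilities are prescribed exactly, or if the controller may randomize.

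## 1 Introduction

A safety critical system should be controlled so that an error during its mission is as unlikely as possible. Huang, Peled, Schewe, and Wang [14] pursue this aim through a combinatorial substitute. They call a system *$k$-resilient* if it can recover again and again from bursts of up to $k$ failures, and they show how to maximize $k$. The case for this substitute rests on orders of magnitude: if failures have probability $\varepsilon$ per step, a $k$-resilient system lasts for $\Omega(\varepsilon^{-(k+1)})$ steps. They set the probabilistic objective aside, since it appears expensive and the distribution of failures is rarely known. Their controller also sees the state of the system.

We address the probabilistic objective itself, and we allow failures to go undetected. The distribution stays unknown, apart from an upper bound $\varepsilon$ on the conditional probability of a failure in each step. For finite systems and deterministic controllers, we prove the following as $\varepsilon\to0$.

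- The longest mission that can be completed reliably has a sharp exponent $\kappa\in[0,\infty]$, which can be computed to any precision whenever it is finite.
- Up to any positive tolerance in $\lambda$ and $\rho$, one can decide whether a mission of $\varepsilon^{-\lambda}$ steps can be completed with error probability $O(\varepsilon^\rho)$. A positive answer comes with controllers that use $O(\log(1/\varepsilon))$ bits of memory. A negative answer applies to controllers of any size.
- Without the tolerance, this question is undecidable. It is undecidable even with a tolerance if the failure probabilities are prescribed exactly, or if the controller may randomize.

The last item supports the view of [14] that one should abstract from the exact distribution. Under partial observation, this abstraction makes the difference between decidability and undecidability.

The proof first replaces probabilities by a game in which the controller bets on failures from a hierarchy of budgets. It then replaces the hidden runs of the system by finitely many visible counters. Both steps change the exponents by an arbitrarily small amount, and the final game can be solved.

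**Comparison.** Consider a memory that masks two undetected bit flips but not three. It can be scrubbed, but a failure during a scrub is fatal (see Section 2).

| policy | failures tolerated in total | dense failures tolerated repeatedly | order of lifetime |
|---|---|---|---|
| never scrub | 2 | 0 | $\varepsilon^{-1}$ |
| scrub with a fixed period | 0 | 0 | $\varepsilon^{-1}$ |
| scrub every $\varepsilon^{-2/3}$ steps | 0 | 0 | $\varepsilon^{-5/3}$ |

Neither way of counting failures identifies the best policy. The optimal exponent is not an integer, and no finite-state controller chosen independently of $\varepsilon$ comes close to it.

**Related Work.** Later notions of resilience count or constrain disturbances in games [9, 17] and in stochastic models [2, 13], with a controller that observes the state. Exponents of Markov chains with rare transitions are classical [10].

For partially observable Markov decision processes (POMDPs), reachability values over an unbounded horizon cannot be approximated [16], and the value 1 problem is undecidable [11]. Undecidability carries over to POMDPs with uncertain probabilities, although fixed horizons and discounted objectives can be handled [18]. Recent approximation results assume extra structure, such as revelations of the state [1] or a Doeblin condition [4]. We assume no such structure, and our horizon grows as $\varepsilon$ shrinks. To our knowledge, neither the existence nor the computability of the exponents was known.

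Colcombet, Daviaud, and Zuleger [8] showed that the length of the longest word on which a max-plus automaton stays below $M$, when finite, is $\Theta(M^\alpha)$ for a computable rational $\alpha$. We need an approximate two-player version of this. The history-deterministic counter automata of Colcombet [7] are suited to games, but they preserve boundedness rather than exponents, so we construct a nearly lossless variant. It adapts the factorization method of Simon [19] and its left-to-right form [6]. Our budgets are modelled on the progress measures of Jurdziński [15]. Lemma 3.11 uses the edge induction known from positional determinacy proofs [3, 12], and its one-player case resembles the integer bounds of Zuleger [20]. Games with refillable counters appear in [5].

## 2 Preliminaries

A *system with hidden failures* $\mathcal T=(S,\iota,A,O,\tau_n,\tau_u,F)$ has

- finite nonempty sets $S$, $A$, $O$ of states, actions, and observations,
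- error states $F\subseteq S$ and an initial state $\iota\notin F$, and
- disjoint sets $\tau_n,\tau_u\subseteq(S\setminus F)\times A\times O\times S$ of *normal* and *failure* transitions.

Every non-error state has at least one normal transition for each action. Normal transitions may be nondeterministic, and a failure may emit the same observation as a normal step.

A *controller* is a function $\sigma:O^*\to A$. In state $s$, after the observations $h$, the environment picks a transition $(s,\sigma(h),o,s')$. It knows $\sigma$ and the run so far, and it may randomize. Its only constraint is that, given the past, it picks a failure transition with probability at most $\varepsilon$. A run ends when it enters $F$.

Let $\mathsf{risk}_\sigma(\varepsilon,T)$ be the largest probability with which the environment can reach $F$ within $T$ steps, and let
$$\mathsf{risk}(\varepsilon,T)=\min_\sigma\mathsf{risk}_\sigma(\varepsilon,T).$$
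This is nondecreasing in both arguments. Each single value can be computed by exhaustive search. Our concern is with all small $\varepsilon$ at once.

The basic model of [14] is the case in which the action selects a controlled transition and the observation is the new state. There, a $k$-resilient controller can fail only if $k+1$ failures fall into a window of bounded length, so its risk is $O(T\varepsilon^{k+1})$.

**Running Example: Scrubbing a Memory.** The states $0,1,2,3$ count flipped bits. State $0$ is initial, state $3$ is the error state, and there is only one observation. Under the action *run*, the state is normally unchanged, and a failure increments it. Under *scrub*, the state normally becomes $0$, and a failure leads to $3$.

Let $t=\lceil\varepsilon^{-2/3}\rceil$. Scrubbing every $t$ steps has risk at most $\varepsilon+(t\varepsilon)^3=O(\varepsilon)$ per period. Conversely, any window of $t$ steps either contains a scrub or offers $t$ chances to collect three flips. In both cases it is fatal with probability $\Omega(\varepsilon)$. Hence the optimal risk over $\varepsilon^{-\lambda}$ steps tends to $0$ for $\lambda<5/3$ and to $1$ for $\lambda>5/3$. A fixed finite-state controller is ultimately periodic here, so it only achieves the exponent $1$.

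## 3 Approximating the Optimal Exponents

**Theorem 3.1.** *There is an algorithm that takes a system with hidden failures and rationals $\lambda>0$, $\rho\ge0$, $\delta>0$, and returns one of the following statements. The returned statement is true.*

*(a) For some $\eta>0$ and all small $\varepsilon$, we have $\mathsf{risk}(\varepsilon,\varepsilon^{-\lambda})\le\varepsilon^{\rho+\eta}$. This bound is met by controllers with $O(\log(1/\varepsilon))$ bits of memory, which can be computed from (rational) $\varepsilon$.*

*(b) For all small $\varepsilon$, we have $\mathsf{risk}(\varepsilon,\varepsilon^{-\lambda-\delta})\ge\varepsilon^{\rho+\delta}$. If $\rho=0$, this risk moreover tends to $1$.*

The theorem also rules out that the optimum oscillates as $\varepsilon$ shrinks.

**Corollary 3.2.** *For every system with hidden failures there is $\kappa\in[0,\infty]$ such that $\mathsf{risk}(\varepsilon,\varepsilon^{-\lambda})$ tends to $0$ for $\lambda<\kappa$ and to $1$ for $\lambda>\kappa$. The number $1/(1+\kappa)$ can be computed to any precision, and so can $\kappa$ if it is finite. Moreover,*
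$$\lim_{\varepsilon\to0}\frac{\log\mathsf{risk}(\varepsilon,\varepsilon^{-\lambda})}{\log\varepsilon}$$
*exists in $[0,\infty]$ for all but countably many $\lambda>0$.*

**Proof.** Let $\kappa$ be the supremum of those $\lambda>0$ for which the risk tends to $0$, or $0$ if there are none. For $\rho=0$ and rational $\lambda>\kappa$, statement (a) is false, so (b) holds for every $\delta$. This gives the threshold. For $\rho=0$, answer (a) implies $\kappa\ge\lambda$ and answer (b) implies $\kappa\le\lambda+\delta$. Trying $\lambda=\delta,2\delta,\dots$ gives the approximations.

Let $\rho^-(\lambda)$ and $\rho^+(\lambda)$ be the lower and upper limits of the displayed quotient. If $\lambda<\lambda'$, then $\rho^+(\lambda')\le\rho^-(\lambda)$, since otherwise both (a) and (b) would fail for suitable rationals in between. The open intervals $(\rho^-(\lambda),\rho^+(\lambda))$ are thus disjoint, and only countably many are nonempty. ∎

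The exponent $\kappa$ is finite, for example, if no state can be kept safe for ever against unrestricted failures. By the subset construction, every state then has a run of length at most $2^{|S|}$ to $F$ against any controller, which gives $\kappa\le2^{|S|}$.

### 3.1 From Probabilities to Budgets

We describe a game between a protagonist, who stands for the controller, and an antagonist. For each state that the system might be in, she places a bet on a failure. A normal step costs her a premium, and a failure earns her a much larger payout.

**Definition 3.3 (budget game).** Fix integers $N\ge3$, $L\ge1$, and $0\le r\le L$. The *marks* are ${\downarrow}1,\dots,{\downarrow}L$ and ${\uparrow}0,\dots,{\uparrow}L$. A *marking* for an action $a$ gives a mark to each transition with action $a$, such that

- every normal transition has a mark of the form ${\downarrow}i$, and
- if a normal transition from $s$ has the mark ${\downarrow}i$ and a failure transition from $s$ has the mark ${\uparrow}j$, then $j>i-N$.

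In each round, the protagonist picks an action and a marking for it, and the antagonist picks an observation. Consider all runs from $\iota$ that agree with the actions and observations played so far. Such a run is *open* if it has not received the mark ${\uparrow}0$.

For a *capacity* $M$, each open run carries budgets $b_1,\dots,b_L$. Initially $b_i=0$ for $i\le r$ and $b_i=M$ for $i>r$. The mark ${\downarrow}i$ decrements $b_i$ and refills $b_{i+1},\dots,b_L$ to $M$. The mark ${\uparrow}j$ refills $b_j,\dots,b_L$. The protagonist loses as soon as an open run reaches $F$ or has a negative budget. Let $\theta(M)$ be the supremum of the numbers of rounds that she can guarantee to survive.

**Lemma 3.4.** *Let $B=2M+1$. If $\theta(M)\ge T$ and $\varepsilon\le B^{-N}/2$, then $\mathsf{risk}(\varepsilon,T)\le B^{-r-1}$.*

**Proof.** A strategy that survives $T$ rounds depends only on the observations, so its actions form a controller. Along the actual run, put $Z=\frac2B\sum_ib_iB^{-i}$ while the run is open, and $Z=1$ afterwards. During the first $T$ steps, $Z\ge0$, and $Z=1$ if an error has occurred.

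We use $\sum_{i>k}MB^{-i}<B^{-k}/2$. It shows that initially $Z\le B^{-r-1}$, that ${\downarrow}i$ lowers $Z$ by at least $B^{-i-1}$, and that ${\uparrow}j$ raises $Z$ by at most $B^{-j}$. The last bound also holds for $j=0$.

Suppose the run is open, and let $i$ be the largest index among the marks of the available normal transitions. A normal step lowers $Z$ by at least $B^{-i-1}$, and a failure raises it by at most $B^{N-i-1}$. Since $\varepsilon B^N\le1-\varepsilon$, the expectation of $Z$ does not increase. It bounds the probability of an error. ∎

The converse is less obvious, because a payout is wasted when the budgets it refills are already full. We show that this waste is harmless if $\varepsilon$ is larger by a factor of order $M^2$.

**Lemma 3.5.** *Let $M$ be sufficiently large in terms of $L$. If $\theta(M)<T\le M^{L-r}/4$ for an integer $T$, and $\varepsilon\ge M^{2-N}$, then $\mathsf{risk}(\varepsilon,T)\ge M^{-r}/2$. If $r=0$, then $\mathsf{risk}(\varepsilon,T)\ge1-\beta$, where $\beta=M^Le^{-M/(16L)}$.*

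**Proof.** Fix a controller $\sigma$. A *node* is a pair $(h,s)\in O^*\times S$ with $|h|\le T$. It is *inner* if $s\notin F$ and $|h|<T$. Its normal and failure successors are then the nodes $(ho,s')$ given by the transitions $(s,\sigma(h),o,s')$. Write $\lfloor v\rfloor_i$ and $\lceil v\rceil_i$ for $v$ rounded down and up to a multiple of $M^{-i}$.

*Labels.* By backward induction, we label each node $x$ with a multiple $u(x)\in[0,1]$ of $M^{-L}$. Error nodes get $1$, and the other nodes with $|h|=T$ get $0$. An inner node gets the least such multiple $v<1$ for which some $i\in\{1,\dots,L\}$ satisfies

- (C1) $\lfloor u(y)\rfloor_i<\lfloor v\rfloor_i$ for all normal successors $y$, and
- (C2) if $i\ge N$, then $\lfloor u(z)\rfloor_{i-N}\le\lfloor v\rfloor_{i-N}$ for all failure successors $z$.

It gets $1$ if there is no such $v$. By (C1), inner nodes have positive labels.

*The root has label at least $M^{-r}$.* Suppose not. Write labels in base $M$, with the integer part at position $0$. For a transition from $x$ to $y$ with $u(x)<1$, let $j$ be the first position at which the two labels differ. Mark the transition ${\downarrow}j$ if the label decreases, ${\uparrow}j$ if it increases, and ${\uparrow}L$ if it is unchanged. Mark all other transitions ${\downarrow}1$. By (C1) and (C2), this gives a marking for each $h$.

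An open run never reaches the label $1$, so it avoids $F$. By induction along the run, $b_i$ is at least the $i$-th digit of the current label. The protagonist thus survives $T$ rounds, a contradiction.

*Moves of the environment.* At an inner node $x$, the number $v=u(x)-M^{-L}$ violates (C1) or (C2) for every $i$. For $i=1$ it violates (C1). Let $i$ be the largest index for which it violates (C1). Then some normal successor $y$ has
$$u(y)\ge\lfloor v\rfloor_i\ge u(x)-M^{-i}.$$
If $i=L$, the environment moves to $y$. We call this an *idle* step.

Otherwise $v$ violates (C2) for $i+1$. So $j=i+1-N\ge0$, and some failure successor $z$ has
$$u(z)\ge\lfloor v\rfloor_j+M^{-j}=\lceil u(x)\rceil_j.$$
The environment now makes an *attempt* of *depth* $j$ with *target* $\lceil u(x)\rceil_j$. With probability $\varepsilon$ the attempt *hits*, and the run moves to $z$. Otherwise it *misses*, the run moves to $y$, and the label drops by at most $M^{1-N-j}$.

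Put $K=\lfloor M^{N-1}/(8L)\rfloor$. Call a run *unlucky* if, among its attempts with one particular depth and target, $K$ consecutive ones miss. A union bound over the time of the first of these shows that this has probability at most $T(1-\varepsilon)^K\le\beta$. For large $M$ we have $\beta\le1/4$.

*Analysis.* We show by induction on $k=0,\dots,r$ that the environment can cause an error with probability at least $M^{-k}/2$ from every node with label at least $M^{-k}$.

Call an attempt *coarse* if its depth is less than $k$. Play the above moves until an error occurs, time $T$ is reached, or a coarse attempt hits. Let $\mathcal E$ be the event that time $T$ is reached with no error and no coarse hit.

Consider a run in $\mathcal E$ that is not unlucky. Its labels $u_t$ start at $M^{-k}$ or higher and end at $0$. Charge each real $\xi\in(0,M^{-k}]$ to the last step $t$ with $u_t\ge\xi$. The set charged to step $t$ lies in $(u_{t+1},u_t]$, so only idle steps and misses are charged. Idle steps receive total length at most $TM^{-L}\le M^{-k}/4$.

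Now take a charged miss of depth $j\ge k$ with target $b$. We have $u_t<M^{-k}+M^{-j}$, so there are at most $2M^{j-k}$ possible values of $b$. All later labels are below $\xi\le b$, so every later attempt with this depth and target also misses. As the run is not unlucky, fewer than $K$ steps with this depth and target are charged. Attempts of depth at least $k$ therefore receive total length at most
$$\sum_j 2M^{j-k}\,K\,M^{1-N-j}\le 2LKM^{1-N-k}\le M^{-k}/4.$$

Hence coarse attempts receive length at least $M^{-k}/2$. Let $Y$ be the sum of $M^{-j}$ over all coarse attempts made, where $j$ is the depth. We have shown that
$$Y\ge M^{N-1-k}/2\quad\text{on every run in }\mathcal E\text{ that is not unlucky.}\tag{1}$$

For $k=0$ there are no coarse attempts. So $\Pr(\mathcal E)\le\beta$, and an error occurs with probability at least $1-\beta$.

Let $k>0$. After a coarse hit of depth $j$, the label is at least $M^{-j}$. By induction, the environment can then go on to cause an error with probability at least $M^{-j}/2\ge M^{1-k}/2$. If $\Pr(\mathcal E)\le1/2$, the error probability is thus at least $M^{1-k}/4$. Otherwise the inequality in (1) holds with probability at least $1/4$. Summing over the time of the first coarse hit, the error probability is then at least
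$$\frac\varepsilon2\,\mathbb E[Y]\ge\frac{\varepsilon M^{N-1-k}}{16}\ge\frac{M^{1-k}}{16}.$$
Both bounds are at least $M^{-k}/2$ for $M\ge8$. ∎

### 3.2 Tracking the Hidden Runs

It remains to find the growth exponent of $\theta(M)$. We do this for a wider class of games.

A *max-plus automaton* is a nondeterministic finite automaton with transition weights $0$ and $1$, and with sets of initial and of *bad* states. In a *max-plus game*, the letters are pairs. In each round, the protagonist picks the first component of a letter, and then the antagonist picks the second. She loses as soon as a path from an initial state along the word played so far ends in a bad state or has weight above $M$. Again, $\theta(M)$ is the number of rounds that she can survive.

The budget game is a max-plus game, for an automaton with $O(|S|L)$ states that does not depend on $M$. The automaton guesses an open run and an index $i$. It enters a bad state if the run reaches $F$, or if $i\le r$ and the run receives ${\downarrow}i$ before $b_i$ is first refilled. It also guesses one stretch of the run in which $b_i$ is not refilled, and gives weight $1$ to the marks ${\downarrow}i$ in that stretch.

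Fix a max-plus automaton with a set $Q$ of $n$ states. For a word $w$, let $E(w)$ be the set of pairs $(p,q)$ joined by a path along $w$, and let $W(w)[p,q]$ be the largest weight of such a path. Put
$$\mathsf{pre}_w(X)=\{p\mid\exists q\in X.\ (p,q)\in E(w)\},\qquad\mathsf{span}(w)=\{\mathsf{pre}_w(X)\mid X\subseteq Q\}.$$
The *rank* of $w$ is $|\mathsf{span}(w)|\in\{1,\dots,2^n\}$. The family $\mathsf{span}(vw)$ is contained in $\mathsf{span}(v)$, and it is the image of $\mathsf{span}(w)$ under $\mathsf{pre}_v$. So the rank of a word is at most the rank of each of its factors.

We first estimate $W$ on a product $x_m$, where $x_i=w_1\cdots w_i$, in the case that $w_1,\dots,w_m$ and $x_m$ all have the same rank. An *edge of $w_i$* is a pair in $E(w_i)$. It leads from time $i-1$ to time $i$, and its weight is given by $W(w_i)$. The *type* of a state $q$ at time $i\ge1$ is $\mathsf{pre}_{x_i}(\{q\})$. Types can only grow along edges. For $i\ge2$, an edge of $w_i$ is *$I$-flat* if both its ends have type $I$. We define:

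- $\gamma_i(I)$ is the largest weight of an $I$-flat edge of $w_i$ that can be continued by an $I$-flat edge of $w_{i+1}$, or $0$ if there is none;
- $\Gamma(I)=\sum_{i=2}^{m-1}\gamma_i(I)$;
- $U[p,q]$ is the largest weight of a single edge on a path from $p$ at time $0$ to $q$ at time $m$;
- $V[p,q]$ is the maximum of $U[p,q]$ and all $\Gamma(I)$ with $p\in I\subseteq\mathsf{pre}_{x_m}(\{q\})$.

**Lemma 3.6.** *If $w_1,\dots,w_m$ and $x_m$ have the same rank and $(p,q)\in E(x_m)$, then*
$$V[p,q]/2\le W(x_m)[p,q]\le3n\,V[p,q].$$

**Proof.** A path from $p$ to $q$ passes through at most $n$ types, each containing $p$ and contained in the final type of $q$. Set aside its first edge, its non-flat edges, and its last flat edge of each type. These are at most $2n$ edges, each of weight at most $U[p,q]$. The remaining $I$-flat edges have total weight at most $\Gamma(I)$. This gives the upper bound.

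For the lower bound, $U[p,q]\le W(x_m)[p,q]$ is clear. By the equality of ranks, all $x_i$ have the same span $\Lambda$. For $i\ge2$, the map $\mathsf{pre}_{x_{i-1}}$ is a bijection from $\mathsf{span}(w_i)$ to $\Lambda$ that preserves unions. So its inverse preserves inclusion, which gives:

(∗) If the type of $s$ at time $i$ is contained in the type of $s'$ at time $i$, then every predecessor of $s$ in $w_i$ is a predecessor of $s'$.

Fix $I$ with $p\in I\subseteq\mathsf{pre}_{x_m}(\{q\})$ and $\Gamma(I)>0$. Suppose that $I$ were a union of strictly smaller members of $\Lambda$. By the bijection, the predecessor set of any state of type $I$ would be the union of their preimages. Each predecessor would then have a strictly smaller type, and no edge would be $I$-flat. So $I$ is not such a union.

At every time $i\ge1$, the set $I$ is a union of types, so some state has type $I$. For $i\ge2$, its type is the union of the types of its predecessors, so one of them has type $I$ too. Thus every $w_i$ with $i\ge2$ has an $I$-flat edge.

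Let $z_i$ be the least value of $W(x_i)[p,s]$ over the states $s$ whose type at time $i$ contains $I$. By (∗), the source of an $I$-flat edge of $w_{i+1}$ has an edge to every such state at time $i+1$. Hence $z_{i+1}\ge z_i\ge0$ and $z_{i+1}\ge z_{i-1}+\gamma_i(I)$. Summing gives $\Gamma(I)\le2z_m\le2W(x_m)[p,q]$. ∎

The lemma separates summing from maximizing. We now carry this separation over to all words.

**Definition 3.7.** A *layered machine* has a deterministic finite control and finitely many registers over $\mathbb N$, initially $0$, arranged in layers $1,\dots,H$. On each letter, the registers are updated from the lowest layer upwards, by instructions that depend on the letter and the control state. An *input* for a layer is the maximum of some terms, each being the constant $1$ or the old or new value of a register in a lower layer. The empty maximum is $0$.

- A *max register* is set to the maximum of an input and some old values of max registers in its own layer.
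- A *sum register* is either reset to $0$ or increased by an input.

**Lemma 3.8.** *One can construct a layered machine with $H=3\cdot2^n$ layers and an integer $C$ with the following property. After reading $w$, the control state determines $E(w)$. For each $(p,q)\in E(w)$, it also designates a set of registers whose maximum lies between $W(w)[p,q]/C$ and $C\cdot W(w)[p,q]$.*

**Proof.** For $k=2^n+1,\dots,1$ we build a machine $\mathcal M_k$ that is correct, for some constant, on the empty word and on all words of rank at least $k$. The first machine needs no registers, and the last is the one we want.

The machine $\mathcal M_k$ cuts its input greedily into $w_1\cdots w_mw'$. It closes a piece as soon as the piece is nonempty and has rank at most $k$. The unfinished piece $w'$ is then empty or has rank above $k$, so $\mathcal M_{k+1}$ is correct on it. We run $\mathcal M_{k+1}$ on $w'$ and restart it whenever a piece closes. If the whole input has rank at least $k$ and $m\ge1$, then all $w_i$ and $x_m$ have rank exactly $k$, and Lemma 3.6 applies.

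The control also stores $\min(m,2)$ and the relations $E(x_{m-1})$, $E(x_m)$, and $E(w_m)$. There are three new layers, which change only when a piece $w_{m+1}=w'a$ closes.

1. Max registers $D[p,q]$ estimate $W(w_{m+1})[p,q]$. They take the maximum of the old estimates of $W(w')[p,s]$ and the weights $W(a)[s,q]$, over all $s$ with $(p,s)\in E(w')$ and $(s,q)\in E(a)$.
2. Max registers estimate $U[p,q]$. They take the maximum of the old $U[p,s]$ and the new $D[s,q]$, over all $s$ with $(p,s)\in E(x_m)$ and $(s,q)\in E(w_{m+1})$.
3. Sum registers estimate $\Gamma(I)$ for each $I\subseteq Q$. If $m\ge2$, they add the largest old value of $D$ over the edges in the definition of $\gamma_m(I)$. The control knows these edges.

A sum of two terms is within a factor of $2$ of their maximum. Replacing edge weights by estimates changes $U$ and $\Gamma$ by at most the factor of these estimates. So by Lemma 3.6, a maximum of registers estimates each entry of $W(x_m)$. To estimate $W(x_mw')[p,q]$, take the maximum of the estimates of $W(x_m)[p,s]$ and $W(w')[s,q]$, over all $s$ for which both are defined. ∎

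### 3.3 Construction of a Counter Game

A *counter game* is played on a finite graph whose vertices are divided between the two players. Only the protagonist's vertices may lack outgoing edges. There are finitely many counters, initially $0$, and each edge increments, resets, or keeps each counter. The protagonist wants the play to last long while all counters stay at most $\mu$.

The following game records only the order of magnitude of each register.

**Construction 3.9.** Fix an integer $R>H$. A vertex of $\mathcal G_R$ stores the control state of the machine of Lemma 3.8 and a *level* in $\{-\infty,0,\dots,R+1\}$ for each register, initially $-\infty$. The constant $1$ has level $0$. A maximum has the largest level of its terms, or $-\infty$ if it is empty. Each sum register has counters $d_0,\dots,d_{R-1}$.

A round consists of three moves. In the first two, the players choose a letter. In the third, the protagonist updates the levels, layer by layer. Max registers leave her no choice. Resetting a sum register resets its counters and sets its level to $-\infty$. Adding to a sum register has no effect if the input has level $-\infty$ or the register has level $R+1$. Otherwise, for an input of level $e$, she does one of the following.

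- She picks $e'$ with $e\le e'<R$, increments $d_{e'}$, resets $d_0,\dots,d_{e'-1}$, and raises the level of the register to $e'+1$ if it is lower.
- She *gives up* on the register by setting its level to $R+1$.

The third move is forbidden if, after it, $E(w)$ joins an initial state to a bad state, or a register designated for a pair $(p,q)$ with $p$ initial has level $R+1$. Let $\theta_R(\mu)$ be the number of complete rounds that she can guarantee with all counters at most $\mu$.

**Lemma 3.10.** *For every integer $\mu>C$, we have $\theta(\mu^{R-H})\le\theta_R(\mu)\le\theta\big(C(2\mu+1)^R\big)$.*

**Proof.** For the second inequality, let $B=2\mu+1$ and suppose that all counters stay at most $\mu$. We claim that a register of level $\ell\le R$ has value at most $B^\ell$, where $B^{-\infty}=0$. This is preserved by maxima. For a sum register, consider $\Phi=\sum_id_iB^i$. Adding an input of level $e$ raises the value by at most $B^e$, and it raises $\Phi$ by at least $B^{e'}/2\ge B^e/2$. So the value is at most $2\Phi$. Only the counters below index $\ell$ are nonzero, so $2\Phi\le B^\ell$. By Lemma 3.8, every path from an initial state thus has weight at most $CB^R$, and none ends in a bad state.

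For the first inequality, the protagonist chooses letters as in the max-plus game with capacity $\mu^{R-H}$. She always picks the least admissible $e'$ with $d_{e'}<\mu$, and she gives up only if there is none. We claim that a register in layer $h$ of level $\ell\ge0$ then has value at least $\mu^{\ell-h}$. This is again preserved by maxima.

For a sum register that has not been given up, consider $\Psi=\sum_id_i\mu^i$. An input of level $e$ has value at least $\mu^{e-h+1}$. It raises $\Psi$ by at most $\mu^e$, because if $e'>e$, a counter $d_{e'-1}=\mu$ is reset. So the value of the register is at least $\mu^{1-h}\Psi$. At level $\ell$ we have $d_{\ell-1}\ge1$, which gives the claim. When she gives up, either $e\ge R$ or $d_{R-1}=\mu$. In both cases the value is at least $\mu^{R+1-h}$, and it stays so until the next reset.

A register of level $R+1$ therefore has value at least $\mu^{R+1-H}>C\mu^{R-H}$. By Lemma 3.8, her third move is allowed as long as she survives in the max-plus game. ∎

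The loss $H$ in the exponent does not depend on $R$, so it becomes negligible for large $R$. We next solve counter games.

**Lemma 3.11.** *For a counter game $\mathcal G$, let $t_{\mathcal G}(\mu)$ be the number of moves that the protagonist can guarantee with all counters at most $\mu$. One can compute $k\in\mathbb N\cup\{\infty\}$ such that $1+t_{\mathcal G}(\mu)=\Theta(\mu^k)$ if $k$ is finite, and $t_{\mathcal G}(\mu)=\infty$ for large $\mu$ otherwise.*

**Proof.** Suppose first that the antagonist has no choices. A *component* is a strongly connected component that contains an edge. For a component $P$, let $X$ be the set of counters that are incremented but never reset in $P$. If $X=\emptyset$, the *degree* of $P$ is $\infty$. Otherwise delete the edges that increment a counter in $X$. The degree of $P$ is then one more than the largest degree of a component of what remains, where the empty maximum is $0$. Let $k$ be the largest degree of a reachable component.

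A path in $P$ that respects the bound $\mu$ uses at most $|X|\mu$ deleted edges, and it passes through boundedly many components between them. By induction, paths that respect the bound have length $O(\mu^k)$.

Conversely, a component $P$ of finite degree $d$ has, for each $m$, a closed walk of length at least $m^d$ with $O(m)$ increments of each counter in any stretch that does not reset it. To see this, take such a walk $\pi$ in a component of degree $d-1$ of the remainder, or the empty walk if $d=1$. Take a fixed closed walk $\zeta$ from the same vertex through all edges of $P$. Then $(\pi\zeta)^m$ is as required: counters in $X$ are incremented only in $\zeta$, and all other incremented counters are reset in $\zeta$. If $k=\infty$, some component met in the recursion has $X=\emptyset$, and repeating its tour $\zeta$ keeps all counters bounded for ever.

Now let $v$ be a vertex at which the antagonist has a choice. Split its outgoing edges into two nonempty sets, and let $\mathcal G_1,\mathcal G_2$ be the games that keep one set each. We claim that
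$$t_{\mathcal G}(3\mu)\ge\min\big(t_{\mathcal G_1}(\mu),t_{\mathcal G_2}(\mu)\big).$$
Let $t_i$ be the number of moves that she can guarantee in $\mathcal G_i$ from $v$ with zero counters, and assume $t_1\le t_2$. Given $T\le t_{\mathcal G_1}(\mu)$, she follows a strategy for $T$ moves in $\mathcal G_1$ until the play first reaches $v$. If this takes $s<T$ moves, then $T-s\le t_1\le t_2$.

From then on she maintains one play from $v$ in each $\mathcal G_i$. At every visit to $v$, she continues the play to which the chosen edge belongs. Both plays respect the bound $\mu$ for the remaining $T-s$ moves. A stretch of the real play that does not reset a counter contains at most $\mu$ of its increments from each of the three plays. This proves the claim.

By induction on the number of edges, there is a constant $c$ such that the minimum of the survival times against the memoryless strategies of the antagonist lies between $t_{\mathcal G}(\mu)$ and $t_{\mathcal G}(c\mu)$. So $k$ is the least of finitely many one-player exponents. ∎

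**Theorem 3.12.** *For every max-plus game, the limit $\alpha=\lim_{M\to\infty}\log(1+\theta(M))/\log M$ exists in $[0,\infty]$. One can decide whether it is finite and, if so, compute it to any precision.*

**Proof.** Let $k_R$ be the exponent of $\mathcal G_R$ from Lemma 3.11. By Lemma 3.10 and the monotonicity of $\theta$, the lower and upper limits satisfy
$$\frac{k_R}{R}\le\alpha^-\le\alpha^+\le\frac{k_R}{R-H}.$$
If some $k_R$ is infinite, then $\alpha=\infty$ and all $k_R$ are infinite. Otherwise the outer terms differ by at most $\alpha^-H/(R-H)$, which tends to $0$. ∎

### 3.4 The Algorithm and Its Complexity

**Proof of Theorem 3.1.** Choose the least $N\ge3$ with
$$\frac{\lambda N+1}{N-2}<\lambda+\delta\qquad\text{and}\qquad\frac{\rho N+1}{N-2}<\rho+\delta.$$
Put $r=\lceil\rho N\rceil$ and $L=r+\lceil\lambda N\rceil+2$. Let $\alpha$ be the exponent of the budget game. By Theorem 3.12, we can certify one of the inequalities $\alpha>\lambda N$ and $\alpha<\lambda N+1$.

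If $\alpha>\lambda N$, we return (a). For small $\varepsilon$, let $M$ be largest with $\varepsilon\le(2M+1)^{-N}/2$. Then $M=\Theta(\varepsilon^{-1/N})$, so $\theta(M)\ge\varepsilon^{-\lambda}$. Lemma 3.4 bounds the risk by $(2M+1)^{-r-1}=O(\varepsilon^{\rho+1/N})$. The protagonist only needs to remember the round number and, for each automaton state, the largest weight of a path that reaches it, if there is one. Her strategy is therefore found by solving a finite safety game with $(1/\varepsilon)^{O(1)}$ positions.

If $\alpha<\lambda N+1$, we return (b). Let $M=\lceil\varepsilon^{-1/(N-2)}\rceil$ and $T=\lceil M^{\lambda N+1}\rceil$. For small $\varepsilon$, we have $\theta(M)<T\le M^{L-r}/4$ and $T\le\varepsilon^{-\lambda-\delta}$. Lemma 3.5 gives a risk of at least $M^{-r}/2\ge\varepsilon^{\rho+\delta}$. If $\rho=0$, then $r=0$, and the risk tends to $1$. ∎

The parameter $L$ is polynomial in $\lambda$, $\rho$, and $1/\delta$, and any $R>H(\lambda N+1)$ certifies one of the two inequalities. The counter game then has size doubly exponential in $|\mathcal T|\cdot L$. Enumerating the antagonist's memoryless strategies gives a triply exponential algorithm.

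## 4 Limits of the Approach

We first show that the tolerance cannot be removed.

**Theorem 4.1.** *It is undecidable whether a given system with hidden failures satisfies $\mathsf{risk}(\varepsilon,\varepsilon^{-2})=O(\varepsilon^2)$. This holds even under the promise that otherwise the risk is $\Omega(\varepsilon^{2-\eta})$ for some $\eta>0$.*

**Proof.** Take a two-counter machine that starts with zero counters and works on its counters alternately. Encode a counter value $c$ by $2^{-c}$, and let $x_n$ encode the counter treated in stage $n$, after that stage. Stages $1$ and $2$ *claim* $x_n=1$. A later stage claims

- $2x_n=x_{n-2}$ for an increment,
- $x_n=x_{n-2}$ for no change,
- $x_n=1$ and $x_{n-2}=1$ for the zero branch of a test, and
- $x_n=2x_{n-2}$ for the other branch, which decrements.

On $[0,1]$, these claims are conjunctions of inequalities of the forms
$$x\ge1,\qquad x+(1-x')\ge1,\qquad 2x+(1-x')\ge1,\qquad 2(1-x)+x'\ge2.$$
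We write each as $\ell\ge b$, where $\ell$ is a sum of terms $x_i$ or $1-x_i$.

*The system.* In each stage, the controller spells out a *block* of at least two *rows*, each of at least two steps. Three closing steps follow, and failures in all three cause an error. The environment then announces, by a normal transition, whether the block is accepted or must be replaced by a new one. After acceptance, the controller names the branch taken, and the next stage begins. Breaking this format or reaching the halting instruction is an error. Failures are never observed.

Once per mission, the environment may secretly start one of two tests. Every block or row used in a test must be selected before it begins.

- The *length test* selects a block. Three consecutive failures in it cause an error.
- The *test of $\ell\ge b$* selects one block for each variable in $\ell$. Each term $x_i$ requires its own failure at the start of some row of that block. Each term $1-x_i$ requires its own failure within one selected row of that block. If these failures occur, the blocks are accepted in the right stages, and the inequality is claimed, then $2-b$ immediate further failures cause an error.

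All of this can be checked by a finite system.

*The machine does not halt.* The controller follows the computation. It represents $x$ by $\lceil\varepsilon^{x-1}\rceil+1$ rows of length $\lceil\varepsilon^{-x}\rceil+1$. Blocks have length $\Theta(1/\varepsilon)$, so the mission contains $O(1/\varepsilon)$ of them. The closing steps and the length test each contribute risk $O(\varepsilon^2)$. A test of a true inequality succeeds with probability $O(\varepsilon^{\ell+2-b})=O(\varepsilon^2)$.

*The machine halts after $m$ stages.* Fix a controller and put $\eta=2^{-m-6}$. The environment accepts exactly the blocks of length at least $\varepsilon^{\eta-1}$. The visible play is then known in advance, so the environment can choose the best test.

Follow this play through the first $m$ stages. If a block reaches length $\varepsilon^{-1-\eta}$, the length test gives risk $\Omega(\varepsilon^{2-\eta})$. If a stage reaches $\varepsilon^{-1-\eta/2}$ rejected blocks, the closing steps give risk $\Omega(\varepsilon^{2-\eta/2})$. Until one of these events occurs, each stage takes $O(\varepsilon^{\eta/2-2})$ steps, so the mission does not end. We may thus assume that neither occurs and that all $m$ stages are completed.

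For an accepted block with $p$ rows and longest row $w$, define $x,\bar x\in[0,1]$ by $\varepsilon^x=\min(1,\varepsilon p)$ and $\varepsilon^{\bar x}=\min(1,\varepsilon w)$. Since $pw\ge\varepsilon^{\eta-1}$, we have $\bar x\le1-x+\eta$. Let $\bar\ell$ be $\ell$ with $\bar x$ in place of $1-x$. By selecting longest rows, the environment wins the test of a claimed inequality with probability $\Omega(\varepsilon^{\bar\ell+2-b})$. So we are done if $\bar\ell\le b-\eta$ for one of them.

Otherwise all claimed equalities hold up to an error of $3\eta$. By induction, each $x_n$ is within $3\eta2^n<1/8$ of the true code, and each named branch is the true one. The halting instruction is then reached, and the risk is $1$. ∎

The two modelling choices are needed as well. We use the theorem of Gimbert and Oualhadj [11]: given a probabilistic automaton with rational probabilities, it is undecidable whether its *value*, the supremum of the acceptance probabilities of finite words, equals $1$.

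**Theorem 4.2.** *Change the model in one of two ways: (i) every failure transition has a prescribed probability, which is a rational multiple of $\varepsilon$; or (ii) the controller may use private random choices. In either case, no algorithm distinguishes the systems whose optimal risk tends to $0$ uniformly in the mission length from those whose optimal risk over $\varepsilon^{-3}$ steps stays bounded away from $0$.*

**Proof.** In both cases, the hidden state contains a state $q$ of a probabilistic automaton with transition probabilities $P$. An action *stop* leads to a safe sink if $q$ is accepting, and to an error otherwise.

(i) The other actions are the letters. Under a letter $a$, the state normally stays at $q$. With probability $\frac\varepsilon2P(q,a,q')$ it moves to $q'$ and emits *tick*. With probability $\varepsilon/2$ it emits *alarm*. In the step after an alarm, whatever the action, an error occurs with probability $\varepsilon$, and otherwise the state returns to $q$.

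The observations carry no information about the random choices of the automaton, which reads the letters played at ticks. A controller can enter a word $w$ by repeating each letter until a tick, at an additional risk of at most $|w|\varepsilon$, and then stop. So the optimal risk tends to $0$ if the value is $1$. On the other hand, the probability of reaching the sink is at most the value, and the probability of lasting $\varepsilon^{-3}$ steps without stopping tends to $0$.

(ii) Let $D$ be a common denominator of $P$. Write each transition of the automaton as a function $f(q,a,i)$ of a uniform $i\in\mathbb Z_D$. Before each letter, the environment secretly chooses $i\in\mathbb Z_D$ by a normal transition. The controller plays a pair $(a,i')$, and the automaton moves to $f(q,a,i+i')$. Before *stop*, any failure causes an error.

Either side can make $i+i'$ uniform by choosing uniformly. So the controller can enter $w$ at an additional risk of $O(|w|\varepsilon)$, and the environment can hold the probability of reaching the sink to at most the value. We conclude as in (i). ∎

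## 5 Discussion

Resilience to dense failures was proposed as a stand-in for the order of magnitude of the error probability. For finite systems, deterministic controllers, and failure probabilities known only by an upper bound, this order of magnitude can itself be optimized to within any tolerance, even when the failures are hidden. The running example shows that the optimum can far exceed what counting failures suggests.

The results are asymptotic, and the algorithm is much too expensive for direct use. We have not determined its optimal complexity. We also leave open whether $\kappa=\infty$ is decidable and whether a finite $\kappa$ is always rational, since Theorem 4.1 concerns a positive risk exponent and settles neither question. Finally, our environment cannot foresee when a failure will be possible. An environment that knows these times in advance leads to a different problem, which our proofs do not cover.

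## References

[1] A. Asadi, K. Chatterjee, D. Lurie, R. Saona. Revealing POMDPs: qualitative and quantitative analysis for parity objectives. arXiv:2511.13134.

[2] C. Baier, C. Dubslaff, Ľ. Korenčiak, A. Kučera, V. Řehák. Synthesis of optimal resilient control strategies. arXiv:1707.03223.

[3] K. Chatterjee, L. Doyen, T. A. Henzinger, J.-F. Raskin. Generalized mean-payoff and energy games. FSTTCS 2010.

[4] K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

[5] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný. Efficient controller synthesis for consumption games with multiple resource types. CAV 2012.

[6] T. Colcombet. A combinatorial theorem for trees. ICALP 2007.

[7] T. Colcombet. The theory of stabilisation monoids and regular cost functions. ICALP 2009.

[8] T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. MFCS 2014, LNCS 8634, 208–219.

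[9] R. Ehlers, U. Topcu. Resilience to intermittent assumption violations in reactive synthesis. HSCC 2014.

[10] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[11] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. ICALP 2010.

[12] H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. CONCUR 2005.

[13] K. Grover, M. Zubia, D. Chakraborty, M. Azeem, N. Jansen, J. Křetínský. Resilient strategies for stochastic systems: how much does it take to break a winning strategy? AAMAS 2026, arXiv:2602.24191.

[14] C.-H. Huang, D. Peled, S. Schewe, F. Wang. Rapid recovery for systems with scarce faults. GandALF 2012, arXiv:1210.2449.

[15] M. Jurdziński. Small progress measures for solving parity games. STACS 2000.

[16] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

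[17] D. Neider, A. Weinert, M. Zimmermann. Synthesizing optimally resilient controllers. arXiv:1709.04854.

[18] D. Latha, D. Reji, Đ. Žikelić, S. Krishna. Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games. arXiv:2610.26568.

[19] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.

[20] F. Zuleger. Asymptotically precise ranking functions for deterministic size-change systems. CSR 2015.
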